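\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumerate}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ball}{Ball}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H^{d-1}}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{runningexample}{\par\medskip\noindent\textbf{Running Example.}\ \itshape}{\par\medskip}

\title{A Reflection Proof of the Validity of Manipulation Testing\\ in Boundary Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

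\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, elementary proof that the manipulation test of Bugni, Crippa, and Restrepo (2026) for boundary discontinuity designs is asymptotically valid. Reflecting an observation through its nearest boundary point changes its side and preserves both its projection and its distance to the boundary. Under the null hypothesis, the reflection also nearly preserves probability, so the sides of the closest observations are nearly fair coins. The singular part of the boundary is controlled by measuring the line segments that cross it. The proof does not compute a limiting distribution, and it uses no theory of sets of finite perimeter, no covering theorem, and no Morse--Sard theorem. It gives the full theorem under slightly weaker assumptions.
\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the main theorem of \citet{BCR}, henceforth BCR.\footnote{Theorem numbers, and all comparisons of assumptions and proofs, refer to the version of BCR dated August 31, 2026. A December 2026 revision also studies limiting power and permits randomized tie-breaking. Appendix \ref{sec:limit} and Remark \ref{rem:ties} address these two topics under the assumptions used here.} In a boundary discontinuity design (BDD), a known boundary $\cB\subset\mathbb R^d$ separates the values of a running variable that lead to treatment from those that do not. Following \citet{McCrary}, a jump in the density of the running variable across $\cB$ is read as a sign of manipulation. BCR test for such jumps using the $q$ observations nearest to $\cB$. They cluster the projections of these observations onto $\cB$ and compare the treated share in each cluster with what fair coins would produce. Their Theorem 3.3 states that the test has correct asymptotic size for fixed $q$, even when $\cB$ is unbounded and has a singular set.

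BCR reach this conclusion by computing the limiting joint law of the side and the projection of an observation near $\cB$. They express it as a Hausdorff integral and show that convergence is uniform over Borel sets. Most of their work goes into that computation. The critical value of the test, however, does not depend on the law of the projections. Size control requires only a symmetry between the two sides, and the symmetry can be proved directly.

Let $B(z)$ be the point of $\cB$ nearest to $z$, and consider the reflection
\[
R(z)~=~2B(z)-z .
\]
Near a smooth point of $\cB$, this map exchanges the two sides and preserves projection and distance. Because it is an involution that fixes the boundary, its Jacobian has absolute value one there. A continuous density is therefore almost invariant under $R$. The reflection is unavailable near singular points, but their neighborhoods are small for a simple reason: a short segment drawn at random from any point close to $\cB$ is likely to cross $\cB$, and few segments can cross a set of small area. Together, these two observations show that, among the probability mass within distance $u$ of $\cB$, all but $o(u)$ is exactly symmetric. The selected observations lie at distance of order $1/n$, so the resulting error is $n\cdot o(1/n)$, which tends to zero.

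Section \ref{sec:lit} discusses earlier work. Section \ref{sec:test} recalls the test, Section \ref{sec:results} states the assumptions and results, and Section \ref{sec:conclusions} concludes. Appendix \ref{sec:proofs} contains the complete proof. Appendix \ref{sec:limit}, which is not needed for validity, recovers BCR's limiting distribution from the same lemmas.

\subsection{Related Literature}\label{sec:lit}

The test, the assumptions, and the validity theorem are due to BCR, who build on the scalar sign test of \citet{BC}. Density-based manipulation tests for vector running variables are proposed by \citet{Crippa} and \citet{Samiahulin}. The present proof shares three features with BCR's: it uses normal coordinates at smooth points, it treats the smooth, singular, and remote parts of $\cB$ separately, and it compares laws in total variation. It invokes none of their results.

The volume of thin neighborhoods of a set is the subject of the theory of Minkowski content; see \citet[Section 2.13]{AFP}, \citet{ACV}, and, for a version with densities, \citet[Theorem 6]{Villa}. These results rest on rectifiability and density estimates, and they give weak limits. A weak limit does not by itself settle the present problem, because cluster assignments are discontinuous functions of the projections. Limits in total variation near the boundary of a convex body appear in \citet{KW08} and \citet[Lemma 1]{EK}. \citet{KW14} extend the underlying geometry to more general sets through the Steiner formula of \citet{HLW}. None of this theory is used below.

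Several ingredients of the proof are classical. Inequality \eqref{eq:sweep} is an elementary form of the Cauchy--Crofton bound, and it is closely related to the translation estimate for sets of finite perimeter \citep{Galerne}. Volume bounds like Lemma \ref{lem:volume} are familiar from the Minkowski content literature, so the interest of that lemma lies in its short proof. Reflection across a smooth hypersurface is a standard construction, and the use of the inverse function theorem to differentiate the projection is as in \citet{Foote}. Taking the minimum of two densities is the usual device of maximal coupling.

On the statistical side, \citet{CRS} develop the principle that approximate symmetry justifies a randomization test. The conditional independence of induced order statistics goes back to \citet{Bhattacharya}, and \citet{BCK} use total variation bounds to transfer exact guarantees to such statistics. The contribution of this paper is to combine these ingredients into a proof that bypasses the limiting distribution and the geometric measure theory behind it.

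\section{The Test}\label{sec:test}

This section fixes notation and recalls BCR's procedure.

\subsection{Setup}

Let $Z\in\mathbb R^d$ be the running variable, and let the measurable map $T:\mathbb R^d\to\{0,1\}$ be the assignment rule. The boundary $\cB$ is the topological boundary of $\{T=1\}$. Write
\[
D(z)~\equiv~\dist(z,\cB),\qquad \cB^u~\equiv~\{z:D(z)\le u\},
\]
and let $B(z)$ be a nearest point of $\cB$ to $z$, chosen by a fixed measurable rule. Near $\cB$, the variable $Z$ has a density $f$, whose one-sided limits are denoted by
\begin{equation}\label{eq:limits}
f_t(b)~\equiv~\lim_{z\to b,\ z\notin\cB,\ T(z)=t}f(z),\qquad b\in\cB,\quad t\in\{0,1\}.
\end{equation}
The null hypothesis is
\begin{equation}\label{eq:H0}
H_0:~f_0(b)=f_1(b)\quad\text{for all }b\in\cB .
\end{equation}

\begin{runningexample}
After recentering, BCR's leading example has $d=2$ and $T(z)=\one\{z_1\ge0\text{ or }z_2\ge0\}$. Its boundary consists of the two negative half-axes and the corner at the origin.
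\end{runningexample}

\subsection{Testing procedure}

Fix $q\in\mathbb N$ and $\alpha\in(0,1)$, and let $Z_1,\dots,Z_n$ be the sample, with $n\geq q$.

\subsubsection*{Step 1: Selection}
Keep the $q$ observations with the smallest values of $D(Z_i)$, breaking ties by any fixed measurable rule, and call their indices $i_1<\dots<i_q$. Put $\tilde Z_j=Z_{i_j}$, $\tilde B_j=B(\tilde Z_j)$, and $\tilde T_j=T(\tilde Z_j)$. Collect the projections in $\tilde B\in\cB^q$ and the side indicators in $\tilde T\in\{0,1\}^q$.

\subsubsection*{Step 2: Clustering}
For each $k$ in a nonempty grid $\mathcal K\subseteq\{1,\dots,q\}$, partition $\{1,\dots,q\}$ by applying $k$-means to $\tilde B$, with ties resolved measurably. Denote the collection of partitions by $\tilde\pi=\Upsilon(\tilde B)$. The only property of $\Upsilon$ used below is that it is measurable.

\subsubsection*{Step 3: Testing}
The test statistic is $S(\tilde T,\tilde\pi)$, where
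\[
S(t,\pi)~\equiv~\max_{C}~|C|^{-1/2}\Big|\sum_{j\in C}(t_j-1/2)\Big|
\]
and $C$ ranges over the nonempty clusters of all partitions in $\pi$. Let $T^*$ be uniform on $\{0,1\}^q$ and independent of the data. Define
\begin{align*}
c(\pi)~&\equiv~\inf\{s:P(S(T^*,\pi)\le s)\ge1-\alpha\},\\
\lambda(\pi)~&\equiv~\frac{\alpha-P(S(T^*,\pi)>c(\pi))}{P(S(T^*,\pi)=c(\pi))}~\in~[0,1].
\end{align*}
The denominator is positive because $S(T^*,\pi)$ takes finitely many values. With an independent $U\sim\mathrm{Unif}(0,1)$, the non-randomized and randomized tests are
\begin{align*}
\phi_n^{\rm nr}(q,\alpha)~&\equiv~\one\{S(\tilde T,\tilde\pi)>c(\tilde\pi)\},\\
\phi_n^{\rm r}(q,\alpha)~&\equiv~\phi_n^{\rm nr}(q,\alpha)+\one\{S(\tilde T,\tilde\pi)=c(\tilde\pi)\}\,\one\{U\le\lambda(\tilde\pi)\}.
\end{align*}

\section{Assumptions and main results}\label{sec:results}

Section \ref{sec:assumptions} lists the regularity conditions, Section \ref{sec:properties} states the results, and Section \ref{sec:discussion} compares the two proofs.

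\subsection{Assumptions}\label{sec:assumptions}

Let $\cL$ be Lebesgue measure, $\cH$ the $(d-1)$-dimensional Hausdorff measure, and $\Ball(x,r)$ the closed ball with center $x$ and radius $r$.

\begin{assumption}\label{ass:main}
The vectors $Z_1,\dots,Z_n$ are i.i.d.\ copies of $Z$, $d\ge2$, and $\cB\neq\emptyset$.
\begin{enumerate}[{\rm (a)}]
\item For some $\delta>0$, the law of $Z$ has a density $f$ on $\cB^\delta$, with $\bar f\equiv\sup_{\cB^\delta}f<\infty$. All limits in \eqref{eq:limits} exist, and $f_{t_0}(b_0)>0$ for some $b_0\in\cB$ and $t_0\in\{0,1\}$.
\item Every bounded subset of $\cB$ has finite $\cH$-measure.
\item For some $\gamma,\bar r>0$ and all $b\in\cB$, $t\in\{0,1\}$, and $r\in(0,\bar r)$,
\[
\cL(\Ball(b,r)\cap\{T=t\})~\ge~\gamma\,\cL(\Ball(b,r)).
\]
\item For some closed set $\Sigma\subseteq\cB$ with $\cH(\Sigma)=0$, the set $\cB\setminus\Sigma$ is an embedded $C^2$ hypersurface without boundary.
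\item As $r\to\infty$,
\[
\tau(r)~\equiv~\limsup_{u\downarrow0}~P(D(Z)\le u,\ \|Z\|>r)/u~\to~0 .
\]
\end{enumerate}
\end{assumption}

BCR's Assumption 3.1 implies Assumption \ref{ass:main}. They require in addition that $\cH(\cB)>0$, that the hypersurface in (d) be of class $C^{\max\{2,d-1\}}$, and that the integral of the density over remote parts of $\cB$ tend to zero. These conditions are not needed here.

\subsection{Properties of the test}\label{sec:properties}

There is one result for each step of the procedure. The first contains all of the work.

\subsubsection*{Step 1: Selection}
The total variation distance between the laws of $(\tilde B,\tilde T)$ and $(\tilde B,T^*)$ is
\[
\Delta_n~\equiv~\sup_\varphi\big|E[\varphi(\tilde B,\tilde T)]-E[\varphi(\tilde B,T^*)]\big|,
\]
where $\varphi$ ranges over measurable maps from $\cB^q\times\{0,1\}^q$ to $[0,1]$. The same vector $\tilde B$ appears in both expectations, which is why its distribution never has to be found.

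\begin{theorem}[Random labeling]\label{thm:labels}
If Assumption \ref{ass:main} and $H_0$ hold, then $\Delta_n\to0$ for every fixed $q$.
\end{theorem}

\subsubsection*{Step 2: Clustering}
Since $\tilde\pi$ is a function of $\tilde B$, BCR's Theorem 3.2 follows at once.

\begin{theorem}[Sides given the clusters]\label{thm:clusters}
If Assumption \ref{ass:main} and $H_0$ hold, then $P(\tilde T=t\mid\tilde\pi)\overset{p}{\to}2^{-q}$ for each $t\in\{0,1\}^q$.
\end{theorem}

\subsubsection*{Step 3: Testing}
BCR's main result, their Theorem 3.3, also follows directly from Theorem \ref{thm:labels}.

\begin{theorem}[Asymptotic validity]\label{thm:validity}
If Assumption \ref{ass:main} and $H_0$ hold, then for every $q\in\mathbb N$ and $\alpha\in(0,1)$,
\[
\lim_{n\to\infty}E[\phi_n^{\rm r}(q,\alpha)]~=~\alpha
\qquad\text{and}\qquad
\limsup_{n\to\infty}E[\phi_n^{\rm nr}(q,\alpha)]~\le~\alpha .
\]
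\end{theorem}

\begin{remark}[Other implementations]\label{rem:ties}
As in BCR, any measurable statistic and clustering rule may be used. Ties may also be broken with independent auxiliary randomness. Indeed, distance ties within $\cB^\delta$ have probability zero by fact (F2) in Appendix \ref{sec:proofs}. The nearest point is unique wherever the Lipschitz function $D$ is differentiable, and hence almost everywhere. Randomness in the clustering can be averaged into the function $\varphi$ in the proof of Theorem \ref{thm:validity}.
\end{remark}

\subsection{Discussion}\label{sec:discussion}

Table \ref{tab:compare} shows what replaces each part of the original argument. The proof in Appendix \ref{sec:proofs} relies on the definition of Hausdorff measure, Fubini's theorem, the inverse function theorem, change of variables in $\mathbb R^d$, and Chebyshev's inequality. Lebesgue's density theorem enters once, to rule out ties.

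\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.15\textwidth}|p{0.41\textwidth}|p{0.33\textwidth}|}
\hline
 & BCR & This paper\\
\hline
Smooth part of $\cB$ & Morse--Sard exhaustion by compact manifolds with boundary, their tubular neighborhoods, and a uniform limit of surface integrals & One change of variables under the reflection $R$ (Lemmas \ref{lem:imbalance} and \ref{lem:reflection})\\
\hline
Singular part of $\cB$ & Federer's criterion, reduced boundaries, the relative isoperimetric inequality, and Besicovitch's covering theorem & Fubini's theorem applied to segments that cross $\cB$ (Lemma \ref{lem:volume})\\
\hline
Selection & A perturbed auxiliary sample and the theorem of \citet{KR} & Conditioning on all projections and distances, and a union bound\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs of Theorem \ref{thm:validity}.}
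\label{tab:compare}
\end{table}

\begin{runningexample}
The reflection is $R(z)=(z_1,-z_2)$ on the wedge $\{|z_2|<-z_1\}$ and $R(z)=(-z_1,z_2)$ on the wedge $\{|z_1|<-z_2\}$. On each wedge it preserves area, projection, and distance, and it swaps treatment with control. The remaining points of $\cB^u$ lie within $\sqrt2\,u$ of the corner, so they occupy area $O(u^2)$. For a general singular set, Lemma \ref{lem:volume} takes the place of this last observation.
\end{runningexample}

\section{Conclusions and future research}\label{sec:conclusions}

BCR's test is valid because the null distribution is almost invariant under a reflection that changes sides and leaves selection and clustering untouched. The argument gives the finite-sample bound \eqref{eq:finite}, in which $q$ is arbitrary. Under quantitative conditions on $f$, on the curvature of $\cB$, and on $\Sigma$, that bound could be used to study how fast $q$ may grow with $n$.

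\appendix
\section{Proofs}\label{sec:proofs}

Write $(B_i,D_i,T_i)=(B(Z_i),D(Z_i),T(Z_i))$. Fix a measurable function $p$ with values in $[0,1]$ such that $p_i\equiv p(B_i,D_i)$ is a version of $P(T_i=1\mid B_i,D_i)$, and define
\[
F(u)~\equiv~P(D_1\le u),\qquad m(u)~\equiv~E\big[\,|p_1-1/2|\,\one\{D_1\le u\}\big].
\]
Thus $F(u)$ is the probability of $\cB^u$, and $m(u)$ measures the imbalance between the two sides within $\cB^u$. Two simple facts are used throughout.
\begin{enumerate}
\item[(F1)] By the definition of $\cB$, the map $T$ is locally constant off $\cB$. Hence a connected set on which $T$ takes both values must meet $\cB$.
\item[(F2)] Every level set $\{D=s\}$ is Lebesgue null. For $s=0$, this follows from Assumption \ref{ass:main}(b). For $s>0$, each $z\in\{D=s\}$ lies on the surface of $\Ball(B(z),s)$, whose interior misses $\{D=s\}$. So the level set has no point of density one, and it is null by Lebesgue's density theorem. By Assumption \ref{ass:main}(a), the distances $D_i$ that are at most $\delta$ are therefore almost surely positive and distinct.
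\end{enumerate}

\subsection{Proof of theorems}

\begin{proof}[Proof of Theorem \ref{thm:labels}]
Let $\mathcal G$ be the $\sigma$-field generated by $\{(B_i,D_i)\}_{i=1}^n$. Because the observations are independent, the $T_i$ are independent $\mathrm{Bernoulli}(p_i)$ variables given $\mathcal G$. Fix $u\in(0,\delta]$ and let $N=\sum_{i=1}^n\one\{D_i\le u\}$. On the event $\{N\ge q\}\in\mathcal G$, fact (F2) shows that $\mathcal G$ determines the selected indices, and hence $\tilde B$, almost surely. On this event, for every measurable $\varphi$ with values in $[0,1]$,
\[
\big|E[\varphi(\tilde B,\tilde T)-\varphi(\tilde B,T^*)\mid\mathcal G]\big|
~\overset{(1)}{\le}~\sum_{j=1}^q|p_{i_j}-1/2|
~\overset{(2)}{\le}~\sum_{i=1}^n|p_i-1/2|\,\one\{D_i\le u\},
\]
where (1) follows by replacing the $q$ independent coins with fair ones, one at a time, and (2) holds because all selected observations lie in $\cB^u$. Taking expectations gives
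\begin{equation}\label{eq:finite}
\Delta_n~\le~P(N<q)+n\,m(u).
\end{equation}

Lemma \ref{lem:imbalance} shows that $m(u)=o(u)$ and that $F(u)\ge\kappa u$ for some $\kappa>0$ and all small $u$. Fix $M\ge2q/\kappa$ and take $u=M/n$. Then $n\,m(u)\to0$. For large $n$, the binomial variable $N$ has mean $E[N]\ge\kappa M\ge2q$, so Chebyshev's inequality gives $P(N<q)\le4/E[N]\le4/(\kappa M)$. Hence $\limsup_n\Delta_n\le4/(\kappa M)$. Now let $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clusters}]
The variable $X=P(\tilde T=t\mid\tilde\pi)-2^{-q}$ is a function of $\tilde\pi$, and hence of $\tilde B$. Therefore
\[
E[X\one\{X>0\}]~=~P(X>0,\ \tilde T=t)-P(X>0,\ T^*=t)~\le~\Delta_n .
\]
The negative part of $X$ is bounded in the same way, so $E|X|\le2\Delta_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:validity}]
For $b\in\cB^q$ and $\pi=\Upsilon(b)$, let
\[
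\varphi(b,t)~=~\one\{S(t,\pi)>c(\pi)\}+\lambda(\pi)\one\{S(t,\pi)=c(\pi)\}.
\]
Then $E[\phi_n^{\rm r}]=E[\varphi(\tilde B,\tilde T)]$. By the choice of $\lambda$, we have $E[\varphi(b,T^*)]=\alpha$ for every $b$, and so $E[\varphi(\tilde B,T^*)]=\alpha$. Thus $|E[\phi_n^{\rm r}]-\alpha|\le\Delta_n\to0$. The second claim follows from $\phi_n^{\rm nr}\le\phi_n^{\rm r}$.
\end{proof}

\subsection{Auxiliary results}

\begin{lemma}[Mass and imbalance]\label{lem:imbalance}
If Assumption \ref{ass:main} and $H_0$ hold, then
\[
\liminf_{u\downarrow0}F(u)/u~>~0\qquad\text{and}\qquad\lim_{u\downarrow0}m(u)/u~=~0 .
\]
\end{lemma}

\begin{proof}
Since $f_0(b_0)=f_1(b_0)>0$, the density exceeds a positive constant almost everywhere on some ball centered at $b_0$. The first claim then follows from Lemma \ref{lem:volume}(ii). The second is proved in two parts.

\medskip\noindent\underline{Part 1.} The symmetric part of $f$ contributes nothing to $m(u)$. Let $\Omega$, $R$, and $J$ be as in Lemma \ref{lem:reflection}, and set
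\[
g~=~\min\{f,\ (f\circ R)J\}\ \text{ on }\Omega,\qquad g=0\ \text{ elsewhere}.
\]
Then $0\le g\le f$ on $\cB^\delta$. Also $(g\circ R)J=g$ on $\Omega$, because $R\circ R$ is the identity and $(J\circ R)J=1$. For $u\le\delta$, let
\[
\psi(z)~=~\big(T(z)-1/2\big)\,\sgn\big(p(B(z),D(z))-1/2\big)\,\one\{D(z)\le u\}.
\]
The reflection preserves $B$ and $D$ and flips $T$, so $\psi\circ R=-\psi$ almost everywhere on $\Omega$. Changing variables by $R$ gives $\int_\Omega\psi g=\int_\Omega(\psi\circ R)(g\circ R)J=-\int_\Omega\psi g$, so this integral is zero. Consequently,
\begin{equation}\label{eq:defect}
m(u)~\overset{(1)}{=}~E[\psi(Z_1)]~=~\int_{\cB^u}\psi\,(f-g)~\overset{(2)}{\le}~\int_{\cB^u}(f-g),
\end{equation}
where (1) follows by conditioning on $(B_1,D_1)$, and (2) from $|\psi|\le1$ and $g\le f$.

\medskip\noindent\underline{Part 2.} The remainder $f-g$ has mass $o(u)$ in $\cB^u$. Let $b\in\cB\setminus\Sigma$, and let $z\to b$ with $z\notin\cB$. Then $R(z)\to b$, $R(z)\notin\cB$, and $J(z)\to1$. By $H_0$, both $f(z)$ and $f(R(z))J(z)$ tend to $f_0(b)=f_1(b)$, so $f(z)-g(z)\to0$.

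Fix $\varepsilon,r>0$, and let $K$ be the closure of
\[
\{z\in\cB^\delta\setminus\cB:~\|z\|\le r,\ f(z)-g(z)>\varepsilon\}.
\]
This set is compact, and the previous paragraph shows that $K\cap\cB\subseteq\Sigma$. Since $f-g\le f\le\bar f$,
\[
\int_{\cB^u}(f-g)~\le~\bar f\,\cL(K\cap\cB^u)+\varepsilon\,\cL(\Ball(0,r)\cap\cB^u)+P(D(Z)\le u,\ \|Z\|>r).
\]
Divide by $u$, and apply Lemma \ref{lem:volume}(i) to $K$ and to $\Ball(0,r)$. Together with \eqref{eq:defect} and $\cH(\Sigma)=0$, this yields
\[
\limsup_{u\downarrow0}m(u)/u~\le~\varepsilon\,4^d\gamma^{-1}\cH(\Ball(0,r)\cap\cB)+\tau(r).
\]
Let $\varepsilon\downarrow0$ and then $r\to\infty$, using Assumption \ref{ass:main}(b) and (e).
\end{proof}

\begin{lemma}[Reflection]\label{lem:reflection}
Let Assumption \ref{ass:main} hold. There is an open set $\Omega$, with $\cB\setminus\Sigma\subseteq\Omega\subseteq\cB^\delta$, such that $R(z)=2B(z)-z$ is a $C^1$ map of $\Omega$ onto itself and
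\[
R\circ R=\mathrm{id},\quad B\circ R=B,\quad D\circ R=D\ \text{ on }\Omega,\qquad T\circ R=1-T\ \text{ on }\Omega\setminus\cB .
\]
The continuous function $J=|\det R'|$ satisfies $(J\circ R)J=1$ on $\Omega$ and $J=1$ on $\cB\setminus\Sigma$.
\end{lemma}

\begin{proof}
Fix $b\in\cB\setminus\Sigma$. By Assumption \ref{ass:main}(d), for small $\varepsilon\in(0,\delta)$ the set $V_0=\{a\in\cB:\|a-b\|<2\varepsilon\}$ is a $C^2$ hypersurface with a $C^1$ unit normal $\nu$. The map $\Phi(a,w)=a+w\nu(a)$ has derivative $(v,s)\mapsto v+s\nu(b)$ at $(b,0)$, which is an isometry. After $\varepsilon$ is reduced, the inverse function theorem makes $\Phi$ a $C^1$ diffeomorphism from $V_0\times(-\varepsilon,\varepsilon)$ onto an open set. Choose a connected, relatively open neighborhood $V$ of $b$ in $V_0$ and a number $\eta\in(0,\varepsilon)$ such that
\[
\Omega_b~\equiv~\Phi(V\times(-\eta,\eta))~\subseteq~\{z:\|z-b\|<\varepsilon\}.
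\]
If $z\in\Omega_b$, then $D(z)<\varepsilon$, and so $B(z)\in V_0$. The first-order condition for a nearest point shows that $z=\Phi(B(z),\pm D(z))$ for one choice of sign. Since $\Phi$ is injective, for all $(a,w)\in V\times(-\eta,\eta)$,
\begin{equation}\label{eq:chart}
B(\Phi(a,w))=a,\qquad D(\Phi(a,w))=|w|,\qquad R(\Phi(a,w))=\Phi(a,-w).
\end{equation}
The halves $\{w>0\}$ and $\{w<0\}$ of $\Omega_b$ are connected and miss $\cB$, so $T$ is constant on each by (F1). They fill $\Omega_b$ up to a null set, so the two constants differ by Assumption \ref{ass:main}(c).

This proves the claims about $R$ on each $\Omega_b$. Because $R$ is defined by a single global formula, they hold on $\Omega=\bigcup_b\Omega_b$. The chain rule applied to $R\circ R=\mathrm{id}$ gives $(J\circ R)J=1$. At a fixed point $b$ of $R$, this reads $J(b)^2=1$.
\end{proof}

\begin{lemma}[Crossing segments]\label{lem:volume}
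Let Assumption \ref{ass:main}(b)--(c) hold.
\begin{enumerate}
\item[{\rm (i)}] For every compact $K\subset\mathbb R^d$, $\ \limsup_{u\downarrow0}\cL(K\cap\cB^u)/u\le4^d\gamma^{-1}\cH(K\cap\cB)$.
\item[{\rm (ii)}] For every open ball $W$ centered on $\cB$, $\ \liminf_{u\downarrow0}\cL(W\cap\cB^u)/u>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $[x,y]$ denote the segment from $x$ to $y$, and let $\omega$ be the volume of the unit ball in $\mathbb R^{d-1}$. Recall that $\cH(A)$ is the limit, as $\eta\downarrow0$, of the infimum of $\sum_j\omega(\rho_j/2)^{d-1}$ over countable covers of $A$ by sets with diameters $\rho_j\le\eta$.

\medskip\noindent\underline{Part (i).} Fix $h\ne0$. The points $z$ for which $[z,z+h]$ meets a given set of diameter $\rho$ lie in a cylinder of radius $\rho$ and length $\|h\|+\rho$, whose volume is $\omega\rho^{d-1}(\|h\|+\rho)$. Summing over covers of a compact set $A$ and letting $\eta\downarrow0$ gives
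\begin{equation}\label{eq:sweep}
\cL(\{z:[z,z+h]\text{ meets }A\})~\le~2^{d-1}\|h\|\,\cH(A).
\end{equation}

Now let $u\in(0,\bar r)$, let $A_u=\{b\in\cB:\dist(b,K)\le2u\}$, and draw $h$ uniformly from $\Ball(0,2u)$. If $z\in K\cap\cB^u$, then $\Ball(z,2u)$ contains $\Ball(B(z),u)$. By Assumption \ref{ass:main}(c), $T(z+h)\ne T(z)$ with probability at least $2^{-d}\gamma$. In that case $[z,z+h]$ meets $\cB$ by (F1), and it does so at a point of $A_u$. Hence
\[
2^{-d}\gamma\,\cL(K\cap\cB^u)~\le~\int_{\mathbb R^d}P([z,z+h]\text{ meets }A_u)\,dz~\overset{(1)}{\le}~2^{d}u\,\cH(A_u),
\]
where (1) follows from Fubini's theorem, \eqref{eq:sweep}, and $\|h\|\le2u$. As $u\downarrow0$, the compact sets $A_u$ decrease to $K\cap\cB$. They have finite measure by Assumption \ref{ass:main}(b), so $\cH(A_u)\to\cH(K\cap\cB)$.

\medskip\noindent\underline{Part (ii).} By Assumption \ref{ass:main}(c) and $\cL(\cB)=0$, there are $x_0,x_1\in W\setminus\cB$ with $T(x_t)=t$. By (F1), there is a $(d-1)$-dimensional disc $Y$, centered at zero and orthogonal to $x_1-x_0$, such that $x_t+y\in W$ and $T(x_t+y)=t$ for all $y\in Y$ and $t\in\{0,1\}$. Each segment $[x_0+y,x_1+y]$ then lies in $W$ and meets $\cB$. For $u\le\|x_1-x_0\|$, a piece of it of length at least $u$ lies in $\cB^u$. By Fubini's theorem, $\cL(W\cap\cB^u)$ is at least $u$ times the area of $Y$.
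\end{proof}

\section{The limiting distribution}\label{sec:limit}

The proof of Theorem \ref{thm:validity} is complete. This appendix shows that the two geometric lemmas also give BCR's limiting distribution. The argument follows the outline of theirs, with Lemma \ref{lem:volume} in place of their covering argument. It does not require $H_0$.

As limits of $f$, the functions $f_0$ and $f_1$ are continuous on $\cB$ and bounded by $\bar f$. Define a measure $\mu$ on $\cB\times\{0,1\}$ by $\mu(A\times\{t\})=\int_Af_t\,d\cH$.

\begin{theorem}\label{thm:limit}
Under Assumption \ref{ass:main}, the measure $\mu$ is finite and nonzero. Let $Q$ be $\mu$ normalized to have mass one. For fixed $q$, the law of $\{(\tilde B_j,\tilde T_j)\}_{j=1}^q$ converges to $Q^{\otimes q}$ in total variation, and $\max_j\|\tilde Z_j-\tilde B_j\|\overset{p}{\to}0$.
\end{theorem}

\begin{proof}
Let $\mu_u(\cdot)=P((B_1,T_1)\in\cdot\,,\ D_1\le u)/u$. For $A\subseteq\cB$, abbreviate $\mu(A\times\{0,1\})$ by $\mu(A)$, and do the same for $\mu_u$.

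\medskip\noindent\underline{Part 1.} This part shows that $\mu_u\to\mu$ in total variation. Take $V$, $\eta$, and $\Phi$ from the proof of Lemma \ref{lem:reflection}. Orient $\nu$ toward $\{T=1\}$, and shrink $V$ and $\eta$ so that the Jacobian $J_\Phi$ of $\Phi$ is bounded. For $u<\eta$, \eqref{eq:chart} and the first-order condition give $\{z:B(z)\in V,\ D(z)\le u\}=\Phi(V\times[-u,u])$. By change of variables, the restriction of $\mu_u$ to $V\times\{t\}$ has $\cH$-density
\[
a~\mapsto~\int_0^1\big((f\circ\Phi)J_\Phi\big)\big(a,(2t-1)su\big)\,ds .
\]
Since $J_\Phi(a,0)=1$, this density converges boundedly to $f_t(a)$. So $\mu_u\to\mu$ in total variation on $V\times\{0,1\}$.

Countably many such sets $V$ cover $\cB\setminus\Sigma$. Let $O_k$ be the union of the first $k$, so that the convergence also holds on $O_k\times\{0,1\}$. Let $G_k$ be the union of the corresponding open sets $\Omega_b$. It contains $O_k$, and its points project into $O_k$. Lemma \ref{lem:volume}(i) with $K=\Ball(0,r)\setminus G_k$ gives
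\[
e_k~\equiv~\limsup_{u\downarrow0}\mu_u(\cB\setminus O_k)~\le~4^d\gamma^{-1}\bar f\,\cH\big((\Ball(0,r)\cap\cB)\setminus O_k\big)+\tau(r).
\]
Letting $k\to\infty$ and then $r\to\infty$ shows that $e_k\to0$. For large $k$ and every $l$,
\[
\mu(O_l)~\le~\limsup_{u\downarrow0}\mu_u(\cB)~\le~\mu(O_k)+e_k~<~\infty .
\]
As $\mu(\Sigma)=0$, the measure $\mu$ is finite. Therefore $\limsup_{u\downarrow0}\|\mu_u-\mu\|_{\rm TV}\le e_k+\mu(\cB\setminus O_k)$, which tends to zero as $k\to\infty$. Finally, $f_{t_0}$ is positive on $\cB\cap\Ball(b_0,r)$ for small $r$. The two parts of Lemma \ref{lem:volume} show that this set has positive $\cH$-measure, so $\mu\ne0$.

\medskip\noindent\underline{Part 2.} This part passes to the selected sample by the conditioning argument of \citet{KR}. By Part 1, $F(u)>0$ for all $u>0$, and the law $Q_u$ of $(B_1,T_1)$ given $D_1\le u$ converges to $Q$ in total variation. Positivity of $F$ implies that the $(q+1)$th smallest distance $D_{(q+1)}$ tends to zero in probability. This proves the last claim of the theorem.

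Fix $v\in(0,\delta]$. For a set $I$ of $q$ indices, let $L_I=\min_{i\notin I}D_i$. By (F2), the event that $I$ is selected and $D_{(q+1)}\le v$ coincides almost surely with $\{L_I\le v\}\cap\bigcap_{i\in I}\{D_i\le L_I\}$. Given this event and $\{Z_i\}_{i\notin I}$, the pairs $\{(B_i,T_i)\}_{i\in I}$ are i.i.d.\ with law $Q_{L_I}$. Averaging shows that the total variation distance between the law of the selected pairs and $Q^{\otimes q}$ is at most
\[
P(D_{(q+1)}>v)+q\sup_{0<u\le v}\|Q_u-Q\|_{\rm TV}.
\]
Let $n\to\infty$ and then $v\downarrow0$.
\end{proof}

Under $H_0$, the measure $Q$ is the product of a law on $\cB$ and $\mathrm{Bernoulli}(1/2)$. Theorem \ref{thm:limit} and Slutsky's lemma then give BCR's Theorem 3.1. Under an alternative, the rejection probability of the randomized test converges to $\int\varphi\,dQ^{\otimes q}$, with $\varphi$ as in the proof of Theorem \ref{thm:validity}.

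\end{document}
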